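# LOWER BOUNDS IN TESTING THE MINIMAL ERROR PROBABILITY: NEAR OPTIMALITY OF THE TRAINING ERROR

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $L$ be the smallest error probability in an arbitrary class of classifiers. We ask how many observations are needed to show that $L$ exceeds a level $a$. Fix $0\le a<1/2$ and $0<\gamma\le1/2$. If any distribution-free test tells $L\le a$ from $L\ge a+(1-\gamma)\varepsilon$ with $n$ observations, then a threshold on the minimal training error tells $L\le a$ from $L\ge a+\varepsilon$ with $O(n\log n)$ observations. The constant depends on $a$ and $\gamma$ only, and the logarithm is necessary. Uniformly in $a\le1/2-\gamma$, the bound is $O(n\log^2n)$. The comparison also holds at each single alternative distribution, provided the competing test withstands a contamination of size $\gamma$. Earlier comparisons were quadratic in $n$. For some classes, testing $L$ takes more data than learning to the same accuracy.

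Learning  Property testing  Training error  Lower bounds  Vapnik–Chervonenkis dimension

## 1. INTRODUCTION

The designer of a classifier observes independent pairs $Z_i=(X_i,Y_i)$ from an unknown distribution $P$ on $\mathbb R^d\times\{0,1\}$, and has in mind a nonempty class $\mathscr G$ of rules $g:\mathbb R^d\to\{0,1\}$. Write $A_g=\{(x,y):g(x)\ne y\}$. The minimal error probability in the class and the minimal training error on $N$ observations are

$$L=L(P)\stackrel{\rm def}{=}\inf_{g\in\mathscr G}P(A_g),\qquad \widehat L_N\stackrel{\rm def}{=}\min_{g\in\mathscr G}\frac1N\sum_{i=1}^N I_{[Z_i\in A_g]}.$$

Devroye and Lugosi [1] showed that the cost of learning depends on $L$. If $\mathscr G$ has Vapnik–Chervonenkis (VC) dimension $V$, then a small expected excess error $\varepsilon$ requires on the order of $LV/\varepsilon^2$ observations, against $V/\varepsilon$ when $L=0$ [2]. Mathiasen, Qian and Zhivotovskiy [3] proved that $O(LV/\varepsilon^2+V/\varepsilon)$ observations suffice at fixed confidence.

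The designer, however, does not know $L$, or even whether it is zero. An upper bound is obtained by trying one member of $\mathscr G$ on fresh data. A lower bound is a statement about all members at once, and it is what one needs in order to abandon the class. This paper is about the cost of such a statement.

A *test* is a possibly randomized function of the data with values "accept" and "reject". We say that it *accepts* (or *rejects*) a distribution if it does so with probability at least $2/3$ on data from that distribution. The *training error test* of the hypothesis $L\le a$ rejects when

$$\widehat L_N>a+2\sqrt{a/N}.\tag{1}$$

It accepts every distribution with $L\le a$. Indeed, $N\widehat L_N$ is then stochastically smaller than a Binomial$(N,a)$ variable, and Chebyshev's inequality applies. For $a=0$, the test checks whether some rule fits the data. For $a<b$, we compare two sample sizes:

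- $M(a,b)$ is the least $n\ge2$ for which some test accepts all distributions with $L\le a$ and rejects all those with $L\ge b$.
- $\widehat M(a,b)$ is the least $n\ge2$ such that (1) does so for all $N\ge n$.

Clearly $M\le\widehat M$. But the training error is biased by overfitting, and one may hope to do much better by correcting the bias. Under assumptions on the distribution, large savings are indeed possible (Kong and Valiant [4]).

Finding $M$ is the distribution-free testing problem of Goldreich, Goldwasser and Ron [5], here with noisy labels allowed. For $a>0$ it is called tolerant testing [6]. Unlike the cost of learning, $M(0,b)$ is not determined by $V$. Blais, Ferreira Pinto and Harms [7] obtained lower bounds of order $V/\log V$ for classes with an additional shattering property. For arbitrary classes, the best comparisons known to us are quadratic. Goldreich and Ron [8] showed that a test of $L=0$ with $n$ observations can be replaced by a check of fit on roughly $n^2$ observations. Müller, Luo and Barber [9] showed that a distribution-free lower confidence bound for $L$ is unlikely to exceed $\widehat L_N$ once $N\gg n^2$.

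We reduce the gap between $n$ and $n^2$ to a logarithm, at the price of a small relative change in the separation. Let $0<\gamma\le1/2$ and $0\le a\le1/2-\gamma$. Theorem 3 implies that for **every** class, of finite VC dimension or not,

$$M(a,a+\varepsilon)\le\widehat M(a,a+\varepsilon)\le C(\gamma)\,\lambda\,n\log n,\qquad n=M\big(a,a+(1-\gamma)\varepsilon\big).\tag{2}$$

Here $\lambda=1$ if $a\le(1-\gamma)(a+\varepsilon)$, and in particular if $a=0$. Otherwise $\lambda=\min(\log(1/a),\log n)$. Thus, at any fixed level $a$, no method saves more than a factor $O(\log n)$ over the training error. Theorem 5 shows that this factor is attained.

Theorem 3 says more than (2), because it applies to one alternative $P$ at a time. Call $Q$ a *$\gamma$-contamination* of $P$ if $Q=(1-\gamma)P+\gamma R$ for some distribution $R$, or equivalently if $Q\ge(1-\gamma)P$. The competing test need only reject those $\gamma$-contaminations of $P$ whose minimal error is nearly as large as $L(P)$. The conclusion is that the training error test rejects $P$. Without some such robustness, the quadratic bound cannot be improved.

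We also compare testing with learning. If $b<1/2$ and $\varepsilon\le b(1-2b)/20$, then every class of VC dimension $V\ge1$ satisfies

$$c\,\frac{bV}{\varepsilon^2\log 2V}\le M(b-\varepsilon,b)\le C\,\frac{bV\log(1/b)}{\varepsilon^2}.$$

Theorem 4 shows that the right-hand side is attained when $1/b$ is prime. Testing can therefore cost more than learning, by an unbounded factor.

The proofs use priors with matching moments, a method developed in [10–13]. The Chebyshev construction and the reweighting in lemma 1 follow Wu and Yang [13]. The idea of transferring hardness from support size estimation to classification appears in [7], and that of resampling from a larger sample in [8, 9]. Theorem 2 is a version, at a prescribed error level, of known lower bounds for the $L_1$ distance [12, 14, 15]. The main new results are theorems 1 and 3.

We assume the usual measurability of suprema over $\mathscr G$ and its subclasses. The letters $c,C$ denote positive constants that may change from line to line. By a majority vote over $O(\log(1/\eta))$ independent runs, the error probability $1/3$ of a test can be reduced to $\eta$.

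## *The case a = 0*

**Theorem 1.** *Let $\mathscr G$ be any class, $P$ any distribution, and $0<\gamma\le1/2$. Suppose that a test based on $n$ observations accepts every distribution with $L=0$ and rejects every $\gamma$-contamination of $P$. Then, under $P$, we have $\mathbf P\{\widehat L_N>0\}\ge2/3$ whenever*

$$N\ge C\,\frac n\gamma\log(2+\gamma n),$$

*where $C$ is universal.*

The plan is to weight $N$ draws from $P$ so that the resulting distribution looks like a contamination of $P$. Equal weights would be exposed by repeated observations when $n$ is about $\sqrt N$. We choose unequal weights, whose repetitions the contamination can imitate.

**Lemma 1.** *Let $D\ge1$ be an integer, $0<\beta\le1/2$, and $\xi=\beta/(10D^2)$. There are finitely supported probability measures $\rho_0$ on $[\xi,1]$ and $\rho_1$ on $\{0\}\cup[\xi,1]$ whose first $D$ moments agree, whose common mean is at most $2\xi$, and for which $\rho_1\{0\}\ge1-\beta$.*

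*Proof.* Put $u=\tanh^2(1/(2D))\ge1/(5D^2)$, so that $\xi\le\beta u/2$. With $T_D$ the Chebyshev polynomial, let

$$T(x)=T_D\Big(\frac{1+u-2x}{1-u}\Big).$$

There are points $u=t_0<\dots<t_D=1$ with $T(t_j)=(-1)^j$. Since $(1+u)/(1-u)=\cosh(1/D)$, we have $T(0)=\cosh1<2$. Let $l_j$ be the Lagrange basis polynomials of these points. As $\xi<u$, the sign of $l_j(\xi)$ is $(-1)^j$. Hence

$$\sum_j|l_j(\xi)|=T(\xi)\le T(0)<2.$$

Set $c_j=\xi l_j(\xi)/t_j$. Then $\sum|c_j|\le\beta$ and $\sum|c_j|t_j\le2\xi$. The signed measure

$$\sigma=\delta_\xi-\sum_jc_j\delta_{t_j}-\Big(1-\sum_jc_j\Big)\delta_0$$

has total mass zero, and for $1\le k\le D$,

$$\int x^k\,d\sigma=\xi^k-\xi\sum_jl_j(\xi)t_j^{k-1}=0.$$

Its positive and negative parts have the same mass, which is at least one. Normalize them to get $\rho_0$ and $\rho_1$, respectively. Then $\rho_1((0,1])\le\sum|c_j|$, and the mean of $\rho_1$ is at most $\sum|c_j|t_j$. ∎

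A sample from a random distribution is obtained by drawing the distribution once and then sampling from it independently. Two random distributions are *$(n,\eta)$-indistinguishable* if the laws of their samples of size $n$ are within $\eta$ in total variation.

**Lemma 2.** *For each $0<\eta\le1/2$ there is a constant $C_\eta$ with the following property. Let $0<\gamma\le1/2$ and $N\ge C_\eta(n/\gamma)\log(2+\gamma n)$. There are random vectors $v,w\in[0,1]^N$, with $v$ exchangeable, that always satisfy*

$$\sum v_i=1,\qquad\sum w_i\le\gamma,\qquad\sum v_i^2\le\frac{C_\eta}N,\qquad\sum w_i^2\le\frac{C_\eta}N.$$

*Moreover, if $Z_1,\dots,Z_N$ are drawn from any $P$, independently of each other and of the weights, then*

$$Q_0=\sum_iv_i\delta_{Z_i}\quad\text{and}\quad Q_1=\Big(1-\sum_iw_i\Big)P+\sum_iw_i\delta_{Z_i}$$

*are $(n,\eta)$-indistinguishable.*

*Proof.* Put

$$K=13/\eta,\qquad\beta=\gamma/K,\qquad s=8Kn,\qquad D=\lceil\log_2(8K(2+\gamma n))\rceil.$$

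Take $\xi,\rho_0,\rho_1$ from lemma 1, and let $h=K/(N\xi)$. Choose $C_\eta\ge8K^2$ so large that $N\ge880K^3Dn/\gamma$. This gives $sh\le D/11$ and $N\ge8K^2$.

For $i=0,1$, define a random finite measure $\Lambda_i$ as $\rho_i\{0\}P$ plus a collection of atoms. For each $x>0$ in the support of $\rho_i$, independently, the number of atoms of mass $hx$ is Poisson with mean $\rho_i\{x\}/(hx)$. The atoms are placed at independent draws from $P$.

The expected number of atoms is at most $1/(h\xi)=N/K$. The expected sum of their squared masses is at most $2h\xi=2K/N$. The total mass of $\Lambda_i$ has mean one and variance at most $2K/N$. The atoms added in $\Lambda_1$ have expected total mass at most $\gamma/K$. By the inequalities of Markov and Chebyshev, the following hold with probability at least $1-5/K$:

- There are at most $N$ atoms, and their squared masses sum to at most $2K^2/N$.
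- The total mass of $\Lambda_i$ is at least $1/2$.
- If $i=1$, the added atoms have total mass at most $\gamma/2$.

This event does not involve the locations. When it occurs, let $Q_i$ be $\Lambda_i$ normalized, pad its weights with zeros, and permute them at random. Otherwise take $v$ uniform (for $i=0$) or $w=0$ (for $i=1$). The weights have the stated properties.

Now observe a Poisson process of intensity $s\Lambda_i$, with its points listed in random order. On the event above, the points are independent draws from $Q_i$. Their number is Poisson with mean at least $4Kn$, so it is below $n$ with probability at most $1/K$. It therefore suffices to show that the laws of the two processes are within $1/K$, since $2(6/K)+1/K=\eta$.

Let $J_k$ be the number of atoms observed exactly $k$ times. Count each point from the component $\rho_i\{0\}P$ as an atom observed once. The $J_k$, $k\ge1$, are independent Poisson variables with means

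$$m_{i,k}=s\int e^{-shx}\frac{(shx)^{k-1}}{k!}\,\rho_i(dx).$$

Given the $J_k$, the locations are independent draws from $P$ in both cases. The distance between the processes is thus at most $\sum_k|m_{0,k}-m_{1,k}|$.

Expand $e^{-y}y^{k-1}/k!$ in powers of $y$. For $j\ge1$, the absolute values of the coefficients of $y^j$, summed over $k$, total at most $2^{j+1}/(j+1)!\le2^j/j!$. The moments of $\rho_0$ and $\rho_1$ agree up to order $D$, and the higher ones differ by at most $2\xi\le\beta$. Hence

$$\sum_k|m_{0,k}-m_{1,k}|\le s\beta\sum_{j>D}\Big(\frac{2e\,sh}{j}\Big)^j\le8\gamma n\,2^{-D}\le\frac1K.\qquad∎$$

*Proof of theorem 1.* Reduce the error probability of the test to $1/20$, using $O(n)$ observations. Apply lemma 2 with this sample size and $\eta=1/20$. Every realization of $Q_1$ is a $\gamma$-contamination of $P$, so the acceptance probability under $Q_1$ is at most $1/20$. If $\widehat L_N=0$ on $Z_1,\dots,Z_N$, then $L(Q_0)=0$. Therefore

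$$\frac{19}{20}\,\mathbf P\{\widehat L_N=0\}\le\frac1{20}+\frac1{20}.\qquad∎$$

If $Y=f(X)$ under $P$, the same holds under $Q_0$ and $Q_1$. Theorem 1 is therefore also valid in the usual model of property testing, where labels are deterministic.

For $\gamma=1/(3n)$ the theorem gives $N=O(n^2)$, and this is sharp. Let $\mathscr G$ consist of the indicators of sets of at most $V$ points, and let $P$ be atomless with $Y=1$. Reject if $n=\lceil C\sqrt V\rceil$ observations are distinct and all labeled 1. By the birthday problem, this test accepts every distribution with $L=0$. It rejects all $1/(3n)$-contaminations of $P$, and yet $\widehat L_N=0$ for $N\le V$.

## *The case a > 0*

When $L(P)-a$ is much smaller than $L(P)$, the argument above breaks down, because the contamination may itself lower the minimal error to $a$. We will show that this is likely only if the nearly optimal rules shatter a large set. On such a set, a different contamination defeats the test. We construct it first.

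For a finitely supported distribution $R$, write $L^*(R)=\sum_x\min_yR\{(x,y)\}$ for its Bayes error.

**Theorem 2.** *Let $V\ge1$, $0<b<1/2$ and $0<\varepsilon\le b(1-2b)/20$. Consider the distributions on $\{x_1,\dots,x_V\}\times\{0,1\}$. A test that accepts those with $L^*\le b-\varepsilon$ and rejects those with $L^*\ge b$ needs*

$$n\ge c\,\frac{bV}{\varepsilon^2\log2V}$$

*observations, where $c$ is universal. The same bound holds for $M(b-\varepsilon,b)$ whenever $\mathscr G$ shatters $V$ points.*

*Proof.* The last statement follows from the first, since $L=L^*$ on a shattered set.

The Kullback–Leibler divergence of Bernoulli$(b-\varepsilon)$ from Bernoulli$(b)$ is at most $2\varepsilon^2/b$. By Pinsker's inequality, telling them apart requires

$$n\ge b/(9\varepsilon^2).\tag{3}$$

This settles the case of bounded $V$, so assume that $V$ exceeds a large universal constant.

Apply lemma 1 with $D=\lceil\log_2V\rceil$ and $\beta=1/8$. Put

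$$m=V-1,\qquad r=\sqrt{b/(2m)},\qquad\zeta=5\varepsilon/(mr),$$

and note that $\zeta/r=10\varepsilon/b\le1/2$. Under prior $i\in\{0,1\}$, let $U_1,\dots,U_m$ be independent copies of $U=\pm\zeta\sqrt{x/\xi}$, where $x$ has law $\rho_i$ and the sign is fair. The moments of $U$ agree up to order $2D$ under the two priors. Also,

$$|U|\le z_0\stackrel{\rm def}{=}9D\zeta,\qquad\mathbf EU^2\le2\zeta^2,\qquad\mathbf E_0|U|\ge\zeta,\qquad\mathbf E_1|U|\le\zeta/2.$$

The last inequality is Cauchy–Schwarz, as $U\ne0$ with probability at most $1/8$ under prior 1.

For $j\le m$, put mass $(r+U_j)^2$ at $(x_j,1)$ and mass $(r-U_j)^2$ at $(x_j,0)$. The sum of the smaller masses and the total mass are

$$B=\sum_j(r-|U_j|)^2,\qquad W=2\sum_j(r^2+U_j^2)=2B+4r\sum_j|U_j|.$$

The mean $\mathbf EW$ is the same under both priors, while $\mathbf E_1B-\mathbf E_0B\ge mr\zeta=5\varepsilon$.

Let $\omega=b+2\varepsilon-\mathbf E_1B$. It is positive, because $\mathbf E_1B\le m(r^2+2\zeta^2)\le3b/4$. Put mass $\omega$ at $(x_V,1)$ and mass $1-\mathbf EW-\omega$ at $(x_V,0)$. The latter is at least $\omega$, since

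$$\mathbf EW+2\omega=2b+4\varepsilon+4rm\,\mathbf E_1|U|\le2b+14\varepsilon\le1.$$

Call the resulting measure $\Lambda$ and its normalization $R$. Then

$$L^*(R)=\frac{B+\omega}{1+W-\mathbf EW}.$$

The variances of $r\sum|U_j|$ and $\sum U_j^2$ are at most $2mr^2\zeta^2$ and $2mz_0^2\zeta^2$, and both are $O(D^2\varepsilon^2/m)$. So with probability $1-O(D^2/m)$, both $B$ and $W$ lie within $\varepsilon$ of their means. In that case,

$$L^*(R)\ge\frac{b+\varepsilon}{1+\varepsilon}\ge b\ \text{ under prior 1},\qquad L^*(R)\le\frac{b-2\varepsilon}{1-\varepsilon}\le b-\varepsilon\ \text{ under prior 0}.$$

Run the test on the first $n$ points of a randomly ordered Poisson process of intensity $s\Lambda$, where $s=100n$. When $\Lambda$ has mass at least $1/2$, there are fewer than $n$ points with probability at most $0.08$. The laws of the process under the two priors must therefore be at total variation distance at least

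$$1/3-0.16-O(D^2/m)\ge1/10.\tag{4}$$

We now bound this distance from above. The counts at different points $x_j$ are independent, and those at $x_V$ have the same law under both priors. Given $U_j=z$, the two counts at $x_j$ have the probability vector

$$p_z=\text{Poisson}\big(s(r+z)^2\big)\otimes\text{Poisson}\big(s(r-z)^2\big).$$

This is an entire function of $z$ with values in $\ell_1$. A Poisson vector with complex parameter $\mu$ has norm $e^{|\mu|-\operatorname{Re}\mu}$, so $\|p_z\|_1=e^{4s(\operatorname{Im}z)^2}$. By Cauchy's estimate on the circle $|z|=4z_0$, the $k$th Taylor coefficient of $p_z$ has norm at most $e^{64sz_0^2}(4z_0)^{-k}$. If $64sz_0^2\le D$, the matching of moments gives

$$\|\mathbf E_0p_U-\mathbf E_1p_U\|_1\le2e^D\sum_{k>2D}4^{-k}\le4^{-D}\le V^{-2}.$$

The two processes are then within $1/V$, contradicting (4). Hence $64sz_0^2>D$. Since $z_0^2=4050D^2\varepsilon^2/(mb)$, this is the claimed bound. ∎

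Next we bound how far a weighted sample can lower the error of a rule. The tools are standard and can be found in [16].

**Lemma 3.** *Let $\mathscr H$ be a nonempty class of VC dimension at most $V$, where $V\ge1$, and suppose that $P(A_g)\le p\le1$ for all $g\in\mathscr H$. Let $w_i\ge0$ be constants with $\sum w_i^2\le q$. Then*

$$F=\sup_{g\in\mathscr H}\sum_iw_i\big(P(A_g)-I_{[Z_i\in A_g]}\big)$$

*satisfies $\operatorname{Var}F\le pq$ and $\mathbf EF\le C\sqrt{pqV\log(e/p)}$, with $C$ universal.*

*Proof.* Let $F_i$ be the value of $F$ when $Z_i$ is replaced by an independent copy $Z_i'$. If $g$ attains the supremum in $F$, then $F-F_i\le w_iI_{[Z_i'\in A_g]}$. Using approximate maximizers if necessary, we get $\mathbf E(F-F_i)_+^2\le pw_i^2$. The variance bound is now the Efron–Stein inequality.

Put $H=V\log(e/p)$ and $\tau=\sqrt{pq/H}$. The terms with $w_i>\tau$ contribute at most $pq/\tau=\sqrt{pqH}$ to $F$, so we may assume that all $w_i\le\tau$. With independent fair signs $\sigma_i$, let

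$$\Psi=\mathbf E\sup_g\Big|\sum_i\sigma_iw_iI_{[Z_i\in A_g]}\Big|,\qquad\Delta=\frac1q\sup_g\sum_iw_i^2I_{[Z_i\in A_g]}\le1.$$

Symmetrization gives $\mathbf EF\le2\Psi$. Symmetrization and the contraction principle give $q\,\mathbf E\Delta\le pq+2\tau\Psi$.

The sets $A_g$ form a class of VC dimension at most $V$. Their $L_2$ covering numbers at radius $x\le1$, under the measure $q^{-1}\sum w_i^2\delta_{Z_i}$, are thus at most $(C/x)^{CV}$. Dudley's entropy bound, applied conditionally on the $Z_i$, yields

$$\Psi\le C\,\mathbf E\sqrt{qV\Delta\log(e/\Delta)}.$$

Since $\Delta\log(e/\Delta)\le(p+\Delta)\log(e/p)$, Jensen's inequality shows that

$$\Psi^2\le CH(pq+\tau\Psi)=C\big(pqH+\Psi\sqrt{pqH}\big).$$

Hence $\Psi\le C\sqrt{pqH}$. ∎

We come to the main result.

**Theorem 3.** *Let $0<\gamma\le1/2$ and $0\le a\le1/2-\gamma$. Let $\mathscr G$ be any class and $P$ any distribution with $L(P)>a$. Suppose that a test based on $n\ge2$ observations accepts every distribution with $L\le a$, and rejects every $\gamma$-contamination $Q$ of $P$ for which*

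$$L(Q)-a\ge(1-\gamma)\big(L(P)-a\big).$$

*Then the training error test (1) rejects $P$ whenever*

$$N\ge C(\gamma)\,\lambda\,n\log n.$$

*Here $C(\gamma)$ depends on $\gamma$ only, $\lambda=1$ if $a\le(1-\gamma)L(P)$, and $\lambda=\min(\log(1/a),\log n)$ otherwise.*

*Proof.* In this proof, constants may depend on $\gamma$, and $C(\gamma)$ is chosen last. Write

$$b=L(P),\qquad\varepsilon=b-a,\qquad\kappa=\frac{\gamma\varepsilon}{2b},\qquad\theta=\frac{\gamma^2}{80},\qquad\gamma_1=\frac{\gamma\theta}2,\qquad\eta=\frac{\gamma_1}{200}.$$

Call the gap *wide* if $\varepsilon\ge\theta b$, and *narrow* otherwise. It is wide whenever $a\le(1-\gamma)b$.

*Step 1: a modified test.* Reduce the error probability of the given test to $\eta$, using $n'\le Cn$ observations. Fix a point $x_0$. The modified test draws one fair bit $y$, replaces each observation independently by $(x_0,y)$ with probability $\kappa$, and then runs the amplified test. Data from $Q$ become data from

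$$Q^y=(1-\kappa)Q+\kappa\delta_{(x_0,y)},\qquad\text{where}\quad\min_yL(Q^y)=(1-\kappa)L(Q).$$

If $L(Q)\le(1+\kappa)a$, then $L(Q^y)\le a$ for at least one $y$. The acceptance probability is then at least $(1-\eta)/2\ge1/3$.

If $Q\ge(1-\gamma_1)P$ and $L(Q)\ge b-\gamma\varepsilon/2$, then both $Q^y$ are $\gamma$-contaminations of $P$, and $L(Q^y)\ge b-\gamma\varepsilon/2-\kappa b=b-\gamma\varepsilon$. The acceptance probability is then at most $\eta$.

Apply lemma 2 with parameters $n',\gamma_1,\eta$ and with $N_0=\lfloor\gamma_1^2N/48\rfloor$ points. This is allowed if $C(\gamma)$ is large. Comparing the acceptance probabilities under $Q_0$ and $Q_1$ gives

$$\tfrac13\,\mathbf P\{L(Q_0)\le(1+\kappa)a\}\le2\eta+\mathbf P\{L(Q_1)<b-\gamma\varepsilon/2\}.\tag{5}$$

*Step 2: the nearly optimal rules shatter few points.* Assume that the gap is narrow. Then $b\le1/2-\gamma/2$. For $\varepsilon\le t\le2\theta b$, let

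$$\mathscr G_t=\{g\in\mathscr G:P(A_g)\le b+t\},$$

and let $V_t$ be the larger of 1 and the VC dimension of $\mathscr G_t$.

Suppose that $R$ is finitely supported and that some member of $\mathscr G_t$ is a Bayes rule for $R$. Then $Q=(1-\gamma)P+\gamma R$ satisfies

$$(1-\gamma)b+\gamma L^*(R)\le L(Q)\le(1-\gamma)(b+t)+\gamma L^*(R).$$

So the original test rejects $Q$ if $L^*(R)\ge b$. It accepts $Q$ if $L^*(R)\le b-2t/\gamma$, for then $L(Q)\le b-t\le a$. A sample from $Q$ can be simulated from a sample from $R$, so $n$ observations from $R$ suffice to separate these two cases. Observe also that

$$2t/\gamma\le\gamma b/20\le b(1-2b)/20.$$

First take $t=\varepsilon$ and fix $g\in\mathscr G_\varepsilon$. Let $R$ be concentrated on a single $x$, with a label that differs from $g(x)$ with probability $b$ or $b-2\varepsilon/\gamma$. By (3),

$$b/\varepsilon^2\le Cn.\tag{6}$$

Next let $R$ live on $V\ge1$ points shattered by $\mathscr G_t$. Theorem 2 gives $V/\log2V\le Cnt^2/b\le Cn$, and hence $\log2V\le C\log n$. Together with (6), which covers $V_t=1$, this proves

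$$V_t\le C\,\frac{nt^2}b\log n\qquad(\varepsilon\le t\le2\theta b).\tag{7}$$

*Step 3: the minimal error of $Q_1$ stays large.* We claim that

$$\mathbf P\{L(Q_1)<b-\gamma\varepsilon/2\}\le\eta.\tag{8}$$

For a wide gap, we always have $L(Q_1)\ge(1-\gamma_1)b\ge b-\gamma\varepsilon/2$.

For a narrow gap, let $t_j=2^j\varepsilon$ for $0\le j\le J$, where $J$ is the first index with $t_J\ge\theta b$. Thus $t_J<2\theta b$. Condition on the weights $w$, which satisfy $\sum w_i^2\le C/N$, and put

$$F_j=\sup_{g\in\mathscr G_{t_j}}\big(P(A_g)-Q_1(A_g)\big)=\sup_{g\in\mathscr G_{t_j}}\sum_iw_i\big(P(A_g)-I_{[Z_i\in A_g]}\big).$$

We have $1/b\le1/a$, and $1/b\le Cn$ by (6). Hence $\log(e/(2b))\le C\lambda$. Lemma 3 with $p=2b$, and (7), give

$$\mathbf EF_j\le Ct_j\sqrt{\frac{\lambda n\log n}N}\le\frac{\gamma t_j}4,\qquad\operatorname{Var}F_j\le\frac{Cb}N$$

when $C(\gamma)$ is large. By Chebyshev's inequality and (6),

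$$\sum_{j=0}^J\mathbf P\{F_j>\gamma t_j/2\}\le\frac{Cb}{N\varepsilon^2}\sum_{j\ge0}4^{-j}\le\frac{Cn}N\le\eta.$$

Suppose that $F_j\le\gamma t_j/2$ for all $j$. Every rule falls into one of three groups:

- If $g\in\mathscr G_{t_0}$, then $Q_1(A_g)\ge b-\gamma\varepsilon/2$.
- If $g\in\mathscr G_{t_j}\setminus\mathscr G_{t_{j-1}}$ with $1\le j\le J$, then $Q_1(A_g)\ge b+t_j/2-\gamma t_j/2\ge b$.
- If $g\notin\mathscr G_{t_J}$, then $Q_1(A_g)\ge(1-\gamma_1)(1+\theta)b\ge b$.

This proves (8). The third group requires no bound on complexity, which is why $\mathscr G$ may be arbitrary. From (5) and (8),

$$\mathbf P\{L(Q_0)\le(1+\kappa)a\}\le9\eta.\tag{9}$$

*Step 4: a small training error makes $L(Q_0)$ small.* Realize the $N_0$ points of $Q_0$ as a randomly ordered random subset of the training sample $Z_1,\dots,Z_N$. Then $Q_0=\sum_{i\le N}v_i\delta_{Z_i}$, where $v$ is exchangeable and independent of the sample, and

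$$\sum v_i=1,\qquad\sum v_i^2\le C/N,\qquad\mathbf P\{v_i>0\}\le\gamma_1^2/48.$$

Condition on a sample with $\widehat L_N\le a+2\sqrt{a/N}$. Let $E$ be the set of indices on which an empirically best rule errs, and let $S=\sum_{i\in E}v_i$. Then $L(Q_0)\le S$ and $\mathbf ES=\widehat L_N$. Exchangeable variables with a constant sum have nonpositive covariances, so $\operatorname{Var}S\le C\widehat L_N/N$. We check in three cases that

$$\mathbf P\{S\le(1+\kappa)a\}\ge\gamma_1/4.\tag{10}$$

*Case A: the gap is wide and $Na\ge16/\gamma_1^2$.* Here $\kappa\ge\gamma_1$, so $\mathbf ES\le(1+\kappa/2)a$. By Markov's inequality, the probability in (10) is at least $\kappa/4$.

*Case B: the gap is wide and $Na<16/\gamma_1^2$.* Here $|E|\le Na+2\sqrt{Na}\le24/\gamma_1^2$, so $S=0$ with probability at least $1/2$.

*Case C: the gap is narrow.* Here $a\ge b/2$, so $\kappa a\ge\gamma\varepsilon/4$. By (6), for large $C(\gamma)$ we have $\mathbf ES\le a+\gamma\varepsilon/8$ and $\operatorname{Var}S\le Cb/N\le\frac12(\gamma\varepsilon/8)^2$. By Chebyshev's inequality, the probability in (10) is at least $1/2$.

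Finally, (9) and (10) give

$$\mathbf P\big\{\widehat L_N\le a+2\sqrt{a/N}\big\}\le\frac{36\eta}{\gamma_1}<\frac13.\qquad∎$$

To obtain (2), take a test with $n=M(a,a+(1-\gamma)\varepsilon)$ observations. It meets the hypothesis of theorem 3 at every $P$ with $L(P)\ge a+\varepsilon$.

We finish by showing that both ends of (2) occur. Li, Long and Srinivasan [17] proved the following for a class of sets of VC dimension $V\ge1$ and the empirical measure $P_N$. If $\alpha,\nu\in(0,1/2]$ and $N\ge CV\log(1/\nu)/(\alpha^2\nu)$, then with probability at least $2/3$, every set $A$ in the class satisfies

$$|P_N(A)-P(A)|\le\alpha\big(P_N(A)+P(A)+\nu\big).$$

Take $\nu=b$ and $\alpha=\varepsilon/(6b)$. On this event, $L\ge b$ implies $\widehat L_N\ge b-\varepsilon/2$. Consequently, for $0<\varepsilon\le b\le1/2$,

$$\widehat M(b-\varepsilon,b)\le C\,\frac{bV\log(1/b)}{\varepsilon^2}.\tag{11}$$

**Theorem 4.** *Let $V\ge1$ and $b=1/q$, with $q$ prime. There is a class of VC dimension $V$ such that, for all $0<\varepsilon\le b$,*

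$$M(b-\varepsilon,b)\ge\frac29\,\frac{bV\log(1/b)}{\varepsilon^2}.$$

*Proof.* Identify $\mathbb F_q^{V+1}$ with a subset of $\mathbb R^d$, and let $\mathscr G$ consist of the indicators of its linear hyperplanes. There are at least $q^V$ of them. A shattered set is linearly independent and lies in a hyperplane, and the first $V$ basis vectors are shattered. So the VC dimension is $V$.

Let $P$ have $X$ uniform and $Y=0$, so that $L(P)=b$. Let $Q_g$ have density $1+f_g$ with respect to $P$, where $f_g=\varepsilon(b-g)/(b(1-b))$. Then $L(Q_g)\le Q_g(A_g)=b-\varepsilon$.

Distinct hyperplanes are independent events under $P$, so the $f_g$ are orthogonal. Also $\mathbf Ef_g^2\le2\varepsilon^2/b$. The $\chi^2$ divergence of the uniform mixture of the $Q_g^n$ from $P^n$ is therefore at most $q^{-V}(e^{2n\varepsilon^2/b}-1)$. A successful test forces this divergence to be at least $4/9$. Hence

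$$2n\varepsilon^2/b\ge\log\big(1+\tfrac49q^V\big)\ge\tfrac49V\log q.\qquad∎$$

For this class, the training error test is optimal up to a constant, by (11). Learning to excess error $\varepsilon$ when $L\le b$ takes only $O(bV/\varepsilon^2)$ observations [3], with a rule that may leave the class. That is less by a factor of order $\log(1/b)$.

**Theorem 5.** *Fix $0\le a<b<1/2$. For all large $V$, there is a class of VC dimension $V$ with*

$$M(a,b)\le\frac{CV}{\log V}\qquad\text{and}\qquad\widehat M(a,1/2)\ge cV,$$

*where $c,C$ depend on $a,b$ only.*

*Proof.* We use two known upper bounds. At any fixed accuracy and confidence, $O(k/\log k)$ observations suffice to estimate the $L_1$ distance between two distributions on $k$ points [12]. They also suffice to tell a distribution supported on at most $k$ points from one at a fixed total variation distance from all such distributions [18].

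For $a>0$, let $\mathscr G$ consist of all rules that are constant on the cells of a partition into $V$ sets. If $p_j,q_j$ are the masses of the two labels in cell $j$, then $L=\frac12-\frac12\sum_j|p_j-q_j|$. The sum is half the $L_1$ distance between the laws of $(\text{cell},Y)$ and $(\text{cell},1-Y)$, which gives the bound on $M$. With equally likely cells and fair labels, $L=1/2$. Training errors are needed only when a cell is revisited, so $\mathbf E\widehat L_N\le N/(2V)$. By Markov's inequality, (1) fails for $N\le aV$.

For $a=0$, let $\mathscr G$ consist of the indicators of sets of at most $V$ points. The atomless example after theorem 1 gives $\widehat M(0,1/2)>V$. Now suppose that $L\ge b$, and let $T$ be a set of $V$ points that carries the most mass with label 1. Then either the mass with label 1 outside $T$ is at least $b/2$, or

$$\sum_{x\in T}\min_yP\{(x,y)\}\ge b/2.$$

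To detect the first possibility, merge all observations with label 0 into one symbol. The resulting distribution is at distance at least $b/2-1/(V+1)$ from those supported on $V+1$ points. If $L=0$, it is supported on $V+1$ points. So the support size test applies.

In the second case, consider a sample whose size is Poisson with mean $s$. The events that $x\in T$ appears with both labels are independent. By Cauchy–Schwarz, their probabilities sum to at least $\frac14\min(1,s^2b^2/(4V))$. Thus $O(\sqrt V/b)$ observations reveal such a point with probability $0.9$, whereas no such point appears when $L=0$. Combining the two tests proves the bound on $M$. ∎

Theorems 3 and 5 together show that, at every fixed level $a<1/2$ and with a fixed relative slack in the separation, the largest possible saving over the training error is of exact order $\log n$. When $a\to0$ and $\varepsilon/a\to0$ simultaneously, theorem 3 carries the extra factor $\lambda\le\log n$. We do not know whether that factor is needed.
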